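# Universality of local tuning and exact convergence conditions for diagonal GO methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization (GO) of a Lipschitz function over a hyperinterval is studied when no Lipschitz constant is given and values can be computed to any requested accuracy. The limit points of the trial sequence are required to be exactly the global minimizers. This is known to be unattainable on the class of all Lipschitz functions. A necessary and sufficient condition is obtained for it to be attainable on an arbitrary class. Whenever some randomized method attains it with probability one, so does the deterministic diagonal algorithm with local tuning of Kvasov, Pizzuti, and Sergeyev, under either partition strategy, once one of its parameters is made adaptive. Methods with a global estimate of the Lipschitz constant do not have this property. The condition holds on a class that is residual in every Lipschitz ball. For $\sigma$-compact linear spaces it reduces to a dimension count.

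## 1 Introduction

The diagonal algorithms of [8, 10] are designed for the problem

$$f^*=\min_{x\in D}f(x),\qquad D=[a,b]\subset\mathbb R^n, \tag{1}$$

where $D$ is a nondegenerate hyperinterval and the multiextremal function $f$ satisfies

$$|f(x')-f(x'')|\le L\|x'-x''\|,\qquad x',x''\in D, \tag{2}$$

with an unknown constant $L$. Let $X^*(f)$ be the set of global minimizers, and let $Y'$ be the set of limit points of the infinite sequence $\{y^k\}$ of trial points. The aim of these algorithms is the equality

$$Y'=X^*(f). \tag{3}$$

It says that every solution is found and that the search eventually leaves the rest of $D$.

The algorithm with local tuning from [8] assigns to every cell its own estimate of the Lipschitz constant, obtained by balancing local and global data (see also [13]). It is proved in [8] that (3) holds if the estimates on the cells containing the global minimizers eventually dominate certain slopes measured from those minimizers. Like the related conditions in [14, 17], this hypothesis involves the unknown solution.

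Some hypothesis is unavoidable. A method that finds $f^*$ for all Lipschitz functions must sample densely [9, 16, 18]. More generally, Stephens and Baritompa [16] showed that no deterministic or stochastic method guarantees (3) on a *sufficiently rich* class, that is, one whose members can be given any value at any point by a modification in an arbitrarily small neighborhood. Their result is the reason given in [8] for balancing local data against global information. It leaves two questions open. On which classes can (3) be guaranteed? Is anything lost by using only diagonal methods with local tuning?

Both questions are answered below.

- For an arbitrary class of Lipschitz functions, (3) can be guaranteed if and only if the class has a *tuning tree*, a family of compact sets defined without reference to any algorithm. It is then guaranteed by the algorithm from [8] with its parameter $\xi$ chosen adaptively (Corollary 1).
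- One such algorithm, which is not told $L$, satisfies (3) for a typical function, in the sense of Baire, from every class (2) (Theorem 3).
- On a $\sigma$-compact linear space, (3) can be guaranteed if and only if the functions vanishing on any nonempty strict sublevel set of any member form a finite-dimensional space (Theorem 5).
- Local estimates cannot be replaced by a global one, however it is computed (Theorem 7). Randomization adds nothing at success probability one, but it does at every smaller positive probability (Theorem 8).

These results concern the infinite trial sequence. No bound on the number of trials is claimed.

The closest positive result appears to be that of Yarotsky [19]. He proves that the best value found by expected improvement converges to $f^*$ for univariate functions analytic in a sufficiently large domain, and notes that convergence of the trial points is not claimed. For bandits with finitely many actions, the instances on which the greedy algorithm succeeds are characterized in [15] by the absence of "decoys". Corollary 2 uses a similar notion. Finite certificates for a known Lipschitz constant are studied in [2].

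Several ideas are borrowed. Keeping the first hypothesis not refuted by the data is Gold's identification by enumeration [6]. The certificates used here resemble Angluin's tell-tale sets [1]. Countable unions of closed sets play a similar role in the testing criterion of Dembo and Peres [4]. The negative results use, as in [16], two functions that produce the same run.

## 2 The universal algorithm with local tuning

Throughout, sets of functions carry the uniform metric, and $\mathcal F$ is a class of Lipschitz functions on $D$, not necessarily with a common constant. Put

$$e(f;y,z)=\min_{x\in D}\max\{\|x-y\|,\ |f(x)-z|\}.$$

This is the distance from $(y,z)$ to the graph of $f$. It is continuous in $f$ and $1$-Lipschitz in $z$, and (2) gives

$$|f(y)-z|\le (L+1)\,e(f;y,z). \tag{4}$$

A *trial* at a point $y\in D$ with a tolerance $\eta>0$ returns a number $z$ that is *admissible for $f$*, meaning that $e(f;y,z)\le\eta$. Thus small errors are allowed in both the argument and the value. The exact value is always admissible, so all positive results below also hold for exact values. The tolerances exclude classes in which a single real number encodes the whole function.

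A *method* is a Borel rule that chooses the next pair $(y^k,\eta_k)$ from the previous results and, possibly, a random seed. It *converges on $\mathcal F$* if (3) holds with probability one for every $f\in\mathcal F$ and every measurable, possibly random, way of supplying admissible results. A class on which some method converges is called *solvable*.

For a continuous function $h$ with minimum $h^*$, let

$$U_0(h)=D,\qquad U_j(h)=\{x\in D:\ h(x)\le h^*+2^{-j}\},\quad j\ge1.$$

Let $\sigma=(s_0,s_1,\dots)$ be a finite or infinite sequence of positive integers. We say that $g$ *follows $h$ with resolution $\sigma$* if, for every entry $s_j$ of $\sigma$,

$$e(g;x,h(x))\le 2^{-j}/s_j,\qquad x\in U_j(h). \tag{5}$$

If $\sigma$ is infinite, then $g=h^*$ on $X^*(h)$. In that case

$$X^*(g)\subseteq X^*(h)\quad\text{implies}\quad X^*(g)=X^*(h). \tag{6}$$

A *tuning tree* for $\mathcal F$ is a family of compact, possibly empty, sets of functions $H(\sigma)$, indexed by the nonempty finite sequences $\sigma$. The sets need not lie in $\mathcal F$. They are nested, $H(\sigma,s)\subseteq H(\sigma)$, the members of $H(s_0)$ have Lipschitz constant at most $s_0$, and the following conditions hold.

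**(T1)** Every $f\in\mathcal F$ belongs to some $H(s_0)$.

**(T2)** Let $h\in H(\sigma)$, where $\sigma=(s_0,\dots,s_{j-1})$. If some $g\in\mathcal F$ follows $h$ with resolution $\sigma$ and equals $h$ on $U_j(h)$, then $h\in H(\sigma,s)$ for some $s$.

**(T3)** Let $\sigma$ be infinite and $h\in H(s_0,\dots,s_j)$ for all $j$. If $g\in\mathcal F$ follows $h$ with resolution $\sigma$, then $X^*(g)=X^*(h)$.

The set $H(s_0,\dots,s_j)$ is a hypothesis about the objective function, and $s_j$ specifies how finely the $j$-th sublevel set must be examined under that hypothesis.

Let us describe the Universal Diagonal Algorithm with Local tuning (UDAL) associated with a tree. It maintains a partition of $D$ into cells $D_i=[a_i,b_i]$ with diagonals $d_i=\|a_i-b_i\|$. Each cell stores the results $z_i^a,z_i^b$ of trials at $a_i,b_i$ with tolerance $d_i$. Its *slope* is $|z_i^a-z_i^b|/d_i$. A function is *consistent* if all results obtained so far are admissible for it.

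Iterations are numbered by $l$ and grouped into epochs numbered by $q$. Initially $l=q=1$, the only cell is $D$, and $\lambda_1$ is its slope. The parameters $r>1$ and $C>0$ are arbitrary.

**Step 1.** For $j=0,\dots,q$ in turn, let $s_j=s_j(q)$ be the least $s\le q$ for which $H(s_0,\dots,s_{j-1},s)$ contains a consistent function. If there is none, take $s_j=q$. Set

$$M=2s_0+2,\qquad \Delta_j=\frac{2^{-j}}{Ms_j},\qquad w_0=s_0\|b-a\|,\qquad w_j=2^{-j}\ \ (j\ge1),$$

$$\omega(d)=\max\{w_j:\ j\le q,\ d>\Delta_j\},\qquad \max\emptyset=0.$$

**Step 2.** Let $\mu=\max_i\lambda_i$ and $d^{\max}=\max_i d_i$. For every cell compute

$$\gamma_i=\mu\,\frac{d_i}{d^{\max}},\qquad \xi_i=2M+\frac{2\omega(d_i)}{d_i}, \tag{7}$$

$$K_i=\Big(r+\frac Cl\Big)\max\{\lambda_i,\gamma_i,\xi_i\},\qquad R_i=\tfrac12\,(K_id_i-z_i^a-z_i^b). \tag{8}$$

**Step 3.** Select the first cell $D_t$ with the largest characteristic $R_t$.

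**Step 4.** Take the point $a_t+\tau(b_t-a_t)$, where

$$\tau=\frac12-\frac{z_t^b-z_t^a}{2\hat Kd_t},\qquad \hat K=\Big(4+\frac Cl\Big)\max\{\mu,\xi_t\}.$$

Cut $D_t$ through this point, either orthogonally to a longest edge (Bisection) or orthogonally to all coordinate axes (Partition $2^n$).

**Step 5.** Execute the two trials of each new cell. Give each new cell, as its $\lambda_i$, the largest slope among $D_t$ and the new cells.

**Step 6.** Increase $l$ by one. If $d_t\le\min_{j\le q}\Delta_j$, increase $q$ by one and go to Step 1. Otherwise go to Step 2.

Some comments are in order. With exact values and a constant $\xi$ in place of $\xi_i$, Steps 2–5 are the iteration of [8]. The test in Step 6 has the form of the stopping rule of [8], but passing it causes $\xi_i$ to be retuned. Like $\gamma_i$, the new term depends on the cell only through its diagonal.

Since $\mu$ is at least the slope of $D_t$, we have $\tau\in[3/8,5/8]$. Nothing else about $\tau$ is used below, and nothing about $\lambda_i,\gamma_i$ except their boundedness. If values are exact, "consistent" may be read as "interpolating the data", with no change in the proof.

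**Theorem 1.** *If $\mathcal F$ has a tuning tree, then the UDAL satisfies (3) for every $f\in\mathcal F$, for all admissible results, and for both partition strategies.*

**Proof.** Fix $f\in\mathcal F$ with constant $L$, and fix a run. In $n$ generations the longest edge of a cell is multiplied by at most $5/8$, and a cell has at most $2^n$ children. Hence only finitely many cells of the run have a diagonal exceeding a given positive number. Therefore $d_t\to0$ as $l\to\infty$, and every epoch is finite.

The set of consistent functions is closed and decreases with time. So, once $s_0,\dots,s_{j-1}$ have stopped changing, $s_j(q)$ is nondecreasing. It either becomes constant or tends to infinity. If it becomes constant, compactness shows that $H(s_0,\dots,s_j)$ contains a function consistent with the entire run. By (T1), $s_0(q)$ becomes constant. From now on we consider only the epochs after this has happened.

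Let $h\in H(s_0)$ be consistent with the entire run, and let $x\in D_i$. Each of $z_i^a,z_i^b$ is within $d_i$ of a value that $h$ takes at distance at most $2d_i$ from $x$. Thus

$$|z_i^a-h(x)|\le(M-1)d_i,\qquad |z_i^b-h(x)|\le(M-1)d_i. \tag{9}$$

Since $z_i^a$ is also admissible for $f$,

$$e(f;x,h(x))\le Md_i. \tag{10}$$

The argument for (9), applied to $f$, bounds all slopes, and hence all $\lambda_i$ and $\gamma_i$, by $4L+2$. By (7)–(9), there is a constant $A$, independent of the cell and the iteration, such that

$$d_i+\omega(d_i)-h(x)\ \le\ R_i\ \le\ A\,(d_i+\omega(d_i))-h(x),\qquad x\in D_i. \tag{11}$$

Consider the last iteration of epoch $q$. There $d_t\le2^{-q}$ and $\omega(d_t)=0$, so every cell has $R_i\le R_t\le A2^{-q}-h^*$. Let $j\le q$ and $x\in U_j(h)\cap D_i$. If $d_i>\Delta_j$, then $\omega(d_i)\ge w_j\ge h(x)-h^*$, and (11) gives $d_i\le A2^{-q}$. Together with (10), this yields

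$$e(f;x,h(x))\le\max\Big\{\frac{2^{-j}}{s_j(q)},\ MA2^{-q}\Big\},\qquad x\in U_j(h),\quad j\le q. \tag{12}$$

We now show by induction that every $s_j(q)$ becomes constant. Suppose that $\sigma=(s_0,\dots,s_{j-1})$ does, while $s_j(q)\to\infty$. Take $h\in H(\sigma)$ consistent with the entire run. Letting $q\to\infty$ in (12) shows that $f$ follows $h$ with resolution $\sigma$ and that $f=h$ on $U_j(h)$. By (T2), $h\in H(\sigma,s)$ for some $s$. Then $s_j(q)\le s$ for all large $q$, a contradiction.

The limits of the $s_j(q)$ form an infinite sequence $\sigma$. By compactness, some $h$ consistent with the entire run belongs to all the sets $H(s_0,\dots,s_j)$. By (12), $f$ follows $h$ with resolution $\sigma$. Hence $X^*(f)=X^*(h)$ by (T3).

It remains to prove that $Y'=X^*(h)$. Each $\Delta_j$ becomes constant and $d_t\to0$, so $\omega(d_t)\to0$. Some cell contains a minimizer of $h$, so $R_t\ge-h^*$ by (11). The upper bound in (11) then gives

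$$h(x)-h^*\le A\,(d_t+\omega(d_t))\to0,\qquad x\in D_t.$$

Therefore $Y'\subseteq X^*(h)$. Conversely, at the last iteration of epoch $q$, any cell containing a point $x^*\in X^*(h)$ has $d_i\le A2^{-q}$ by (11). The trials at the vertices of these cells tend to $x^*$. $\Box$

The next theorem extracts a tuning tree from any convergent method.

**Theorem 2.** *Every solvable class has a tuning tree.*

**Proof.** Fix a method converging on $\mathcal F$. For any continuous $h$, let $P_h$ be the law of its run when the results are

$$z_k=h(y^k)+\eta_k\theta_k, \tag{13}$$

where the $\theta_k$ are independent and uniform on $[-1/2,1/2]$. For every $g\in\mathcal F$, the following holds with $P_h$-probability one:

$$\text{if all results are admissible for } g,\ \text{ then } Y'=X^*(g). \tag{14}$$

To see this, run the method on $g$, returning (13) when it is admissible for $g$ and $g(y^k)$ otherwise. This run satisfies $Y'=X^*(g)$ almost surely. It coincides with the original run whenever the hypothesis of (14) holds.

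For $\sigma=(s_0,\dots,s_{j-1})$, let $B_\sigma(h)$ be the event that, for all $k$ and all $\nu<j$,

$$y^k\notin U_{\nu+1}(h)\quad\text{implies}\quad k\le s_\nu\ \text{ and }\ \eta_k\ge2/s_\nu. \tag{15}$$

Put $\Phi_\sigma(h)=P_h(B_\sigma(h))$.

We claim that $\Phi_\sigma$ is upper semicontinuous. Let $B^N(h)$ be the event that (15) holds for $k\le N$. The runs under $P_h$ and $P_{h'}$ can be coupled so that their first $N$ trials and results differ with probability at most

$$\sum_{k\le N}E_h\min\{1,\|h-h'\|_\infty/\eta_k\}.$$

This tends to zero as $h'\to h$. Moreover, the condition $y^k\notin U_{\nu+1}(h)$ is a strict inequality. A fixed run outside $B^N(h)$ is therefore outside $B^N(h')$ for all $h'$ close to $h$. Fatou's lemma gives

$$\limsup_{h'\to h}P_{h'}(B^N(h'))\le P_h(B^N(h)).$$

The claim follows because $\Phi_\sigma(h)=\inf_NP_h(B^N(h))$.

Define $H(s_0,\dots,s_j)$ as the set of functions $h$ whose uniform norm and Lipschitz constant are at most $s_0$ and for which

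$$\Phi_{(s_0,\dots,s_\nu)}(h)\ge\tfrac12+2^{-\nu-2},\qquad 0\le\nu\le j. \tag{16}$$

These sets are nested. They are compact by the claim and the Arzelà–Ascoli theorem.

If $f\in\mathcal F$, then $P_f$-almost surely only finitely many trials lie outside $U_1(f)$. Hence $\Phi_{(s)}(f)\to1$ as $s\to\infty$, which proves (T1).

For the other two conditions, suppose that $g$ follows $h$ with resolution $\sigma=(s_0,\dots,s_{j-1})$. On $B_\sigma(h)$, a trial in $U_\nu(h)\setminus U_{\nu+1}(h)$ with $\nu<j$ satisfies

$$e(g;y^k,z_k)\le\eta_k/2+1/s_\nu\le\eta_k. \tag{17}$$

So its result is admissible for $g$.

Let $g$ and $h$ be as in (T2). Results of trials in $U_j(h)$ are admissible for $g$ because $g=h$ there. By (14) and (17), $Y'=X^*(g)$ almost surely on $B_\sigma(h)$. Also $Y'\subseteq U_j(h)$ by (15). For $y'\in Y'$ and $x^*\in X^*(h)$ we obtain

$$h(y')=g(y')\le g(x^*)=h^*.$$

Consequently only finitely many trials lie outside $U_{j+1}(h)$, and $\Phi_{(\sigma,s)}(h)\to\Phi_\sigma(h)$ as $s\to\infty$. The thresholds in (16) decrease strictly, so $h\in H(\sigma,s)$ for large $s$.

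Finally, let $g$ and $h$ be as in (T3). The events $B_{(s_0,\dots,s_j)}(h)$ decrease, and their intersection has probability at least $1/2$. On it, $Y'\subseteq X^*(h)$ by (15). All results are admissible for $g$, by (17) and because $g=h$ on $X^*(h)$. Now (14) gives $X^*(g)\subseteq X^*(h)$, and (6) completes the proof. $\Box$

**Corollary 1.** *For an arbitrary class $\mathcal F$ of Lipschitz functions, the following are equivalent:*

1. *some method, possibly randomized, converges on $\mathcal F$;*
2. *$\mathcal F$ has a tuning tree;*
3. *the deterministic iteration of Steps 2–5, with $\xi_i$ a suitable function of $d_i$ and the previous results, converges on $\mathcal F$ for both partition strategies and all $r>1$, $C>0$.*

**Proof.** Theorem 2 gives $1\Rightarrow2$, Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. $\Box$

The same statement holds for the weaker goal $Y'\subseteq X^*(f)$ if the conclusion of (T3) is replaced by $X^*(h)\subseteq X^*(g)$. At the end of the proof of Theorem 2 one then obtains $\emptyset\ne Y'\subseteq X^*(g)\cap X^*(h)$. This suffices because $g$ is constant on $X^*(h)$.

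## 3 Convergence conditions for particular classes

Let us start with the class $\mathrm{Lip}_L$ of all functions satisfying (2). Its typical members are known to be steep near every point (see [3]). A version of this property with a uniform scale lets an algorithm bound $L$ from local data.

**Theorem 3.** *There is a solvable class that contains a dense $G_\delta$ subset of $\mathrm{Lip}_L$ for every $L>0$.*

**Proof.** Let $\operatorname{osc}(f,\rho)$ be the infimum, over $x\in D$, of the oscillation of $f$ on $\{y\in D:\|y-x\|\le\rho\}$. Let $\mathcal G_L$ consist of those $f\in\mathrm{Lip}_L$ for which $\operatorname{osc}(f,\rho)>L\rho/5$ for arbitrarily small $\rho$. It is the intersection of the open sets $O_m$ of functions satisfying this inequality for some $\rho<1/m$.

Each $O_m$ is dense. Given $f\in\mathrm{Lip}_L$ and a small $\rho$, take a maximal $\rho/2$-separated set $P\subset D$ and put

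$$g(x)=\min_{p\in P}\,(f(p)+L\|x-p\|).$$

Then $g\in\mathrm{Lip}_L$ and $f\le g\le f+L\rho$. For $x\in D$, choose $p\in P$ within $\rho/2$ of $x$, and $y\in D$ with $\|y-p\|=\rho/4$. All points of $P$ are at distance at least $\rho/4$ from $y$. Moving from $y$ by $\rho/4$ towards a point that attains the minimum in $g(y)$ lowers $g$ by $L\rho/4$, and we stay within $\rho$ of $x$. Thus $\operatorname{osc}(g,\rho)\ge L\rho/4$. By Baire's theorem, $\mathcal G_L$ is a dense $G_\delta$.

We construct a tree for $\bigcup_{L>0}\mathcal G_L$. Put $\kappa=(s_0-2)/20$. If $s_\nu\ge s_0+\nu$ for all $\nu\le j$, let $H(s_0,\dots,s_j)$ consist of the functions with uniform norm at most $s_0$ and Lipschitz constant at most $\kappa$. Otherwise let it be empty. Conditions (T1) and (T2) are clear.

Let $g\in\mathcal G_L$ and $h$ be as in (T3). By (4),

$$|g-h|\le\frac{(L+1)2^{-j}}{s_0+j}\quad\text{on } U_j(h). \tag{18}$$

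The points of $D$ within $\rho$ of a minimizer of $h$ lie in $U_j(h)$ when $s_0\rho\le2^{-j}$. Taking the largest such $j$ gives $|g-h|=o(\rho)$ on this set as $\rho\to0$. Hence $\operatorname{osc}(g,\rho)\le2\kappa\rho+o(\rho)$, so $L\le10\kappa$ and $L+1\le s_0/2$.

Now (18) gives $|g-h|\le2^{-j-1}$ on $U_j(h)$. Therefore $g>h^*$ on every set $U_j(h)\setminus U_{j+1}(h)$, while $g=h^*$ on $X^*(h)$. This proves (T3). $\Box$

With exact values this algorithm is explicit. By McShane's extension theorem [5], Step 1 requires only the largest observed absolute value and the largest difference quotient between trial points.

Most function spaces used in GO are $\sigma$-compact, that is, countable unions of compact sets. For such classes the tree can be eliminated. Call an infinite sequence $\sigma$ a *certificate* for $h\in\mathcal F$ if every $g\in\mathcal F$ that follows $h$ with resolution $\sigma$ has $X^*(g)=X^*(h)$.

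**Theorem 4.** *A $\sigma$-compact class $\mathcal F$ is solvable if and only if certificates $(s_0(h),s_1(h),\dots)$ can be assigned to all $h\in\mathcal F$ so that, for each $j$, the class is a countable union of compact sets on each of which $s_j(h)$ is bounded.*

**Proof.** Suppose that $\mathcal F$ has a tree. For $h\in\mathcal F$, choose $s_0(h),s_1(h),\dots$ successively as the least indices with $h\in H(s_0(h),\dots,s_j(h))$. This is possible by (T1) and by (T2) with $g=h$. By (T3) the result is a certificate.

The functions with given first $j+1$ indices form the intersection of $\mathcal F$ with a closed set and an open set. This intersection is $\sigma$-compact. There are countably many such intersections, and $s_j$ is constant on each.

Conversely, let $C_{j,1},C_{j,2},\dots$ be the compact sets given for the index $j$. Let $G_j(s)$ be the union of those among the first $s$ on which $s_j(h)\le s$. Put

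$$H(s_0,\dots,s_j)=\mathrm{Lip}_{s_0}\cap G_0(s_0)\cap\dots\cap G_j(s_j).$$

These sets lie in $\mathcal F$, and every $h\in\mathcal F$ belongs to $G_j(s)$ for large $s$. This gives (T1) and (T2). In (T3) we have $s_j\ge s_j(h)$ for all $j$, so $\sigma$ is a certificate for $h$. $\Box$

Below, a $\sigma$-compact class is written as the union of increasing compact sets $F_m\subseteq\mathrm{Lip}_m$, $m\ge1$.

**Corollary 2.** *Let $\mathcal F$ be $\sigma$-compact. Suppose that $X^*(g)=X^*(h)$ whenever $g,h\in\mathcal F$ coincide in a neighborhood of $X^*(h)$. Then $\mathcal F$ is solvable.*

**Proof.** For each $j\ge1$ there is $s_j$ such that, if $g,h\in F_j$ and $|g-h|\le1/s_j$ on $U_j(h)$, then $X^*(g)\subseteq U_j(h)$. Otherwise compactness would give $g,h\in F_j$ that coincide on $\{h<h^*+2^{-j}\}$, together with a minimizer of $g$ outside this set.

Let $g$ follow $h$ with resolution $(1,s_1,s_2,\dots)$. For large $j$ both functions lie in $F_j$, and (4) gives $|g-h|\le1/s_j$ on $U_j(h)$. Hence $X^*(g)\subseteq X^*(h)$. By (6), this one sequence is a certificate for all $h$, and Theorem 4 applies. $\Box$

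For linear spaces the condition becomes algebraic, and it remains necessary for deterministic methods that use exact values. Given a linear space $E$ and a set $V\subseteq D$, write $Z(V)=\{u\in E:\ u=0\text{ on }V\}$.

**Theorem 5.** *For a $\sigma$-compact linear space $E$ of Lipschitz functions, the following are equivalent:*

1. *$Z(\{h<h^*+\theta\})$ is finite-dimensional for all $h\in E$ and $\theta>0$;*
2. *$E$ is solvable;*
3. *some deterministic method using exact values has $Y'\subseteq X^*(f)$ for all $f\in E$.*

**Proof.** Corollary 1 gives $2\Rightarrow3$.

Assume 3, and suppose that $Z(V)$ is infinite-dimensional for $V=\{h<h^*+\theta\}$. The run on $h$ has finitely many trials outside $V$, so some nonzero $u\in Z(V)$ vanishes at all its trials. Choose $c$ so that $h+cu$ has minimum below $h^*$. This function produces the same run and equals $h^*$ on $Y'$, a contradiction. Thus $3\Rightarrow1$.

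Assume 1 and fix $m$. We construct one sequence that is a certificate for every $h\in F_m$. Assigning to each function the sequence of the first $F_m$ containing it will then satisfy Theorem 4.

For each $j\ge1$ choose a finite subset of $F_m$ such that every $h\in F_m$ is at distance less than $2^{-j-3}$ from a member $h_j$ of it. Associate with $h$ the relatively open sets

$$V_0=D,\qquad V_j=\{h_j<h_j^*+\tfrac34\,2^{-j}\}.$$

Then $U_{j+1}(h)\subseteq V_j\subseteq U_j(h)$. The spaces $Z_j=Z(V_j)$ are finite-dimensional and increasing. For each $j$ only finitely many pairs $(V_j,V_{j+1})$ occur, so the constants below can be chosen independently of $h$.

There are points $x_1,\dots,x_p\in V_j$ at which evaluation is an isomorphism of $Z_{j+1}/Z_j$ onto $\mathbb R^p$. By continuity there are $\rho_j,A_j>0$ with the following property. If $x'_\nu\in D$ and $\|x'_\nu-x_\nu\|\le\rho_j$ for all $\nu$, then $x'_\nu\in V_j$ and

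$$\operatorname{dist}(v,Z_j)\le A_j\max_\nu|v(x'_\nu)|,\qquad v\in Z_{j+1}. \tag{19}$$

Put $\beta_0=1/4$. Recursively choose positive $\beta_{j+1}\le\beta_j/2$ and $\delta_j\le\rho_j$ with

$$\beta_{j+1}+A_j\big(\beta_{j+1}+(m+1)\delta_j\big)\le\beta_j. \tag{20}$$

For $j\ge1$, decrease $\delta_j$ further so that

$$u\in F_j\ \text{ and }\ |u|\le(m+j+1)\delta_j\text{ on }V_j\quad\text{imply}\quad\operatorname{dist}(u,Z_j)\le\beta_j. \tag{21}$$

This is possible by compactness, since a limit of members of $F_j$ that tend to zero on $V_j$ belongs to $Z_j$. Finally, take integers $s_j\ge1/\delta_j$.

Let $g\in E$ follow $h\in F_m$ with this resolution, and put $u=g-h$. By (5), every $x\in V_j$ has a point $x'\in D$ with

$$\|x'-x\|\le\delta_j,\qquad |u(x')|\le(m+1)\delta_j. \tag{22}$$

For all large $j$ we have $u\in F_j$, so (21) and (22) give $\operatorname{dist}(u,Z_j)\le\beta_j$.

This inequality passes from $j+1$ down to $j$. Indeed, take $v\in Z_{j+1}$ with $\|u-v\|_\infty\le\beta_{j+1}$. Apply (19) to the points that (22) supplies for $x_1,\dots,x_p$, and then use (20). Hence the inequality holds for all $j\ge0$, and $|u|\le2^{-j-2}$ on $V_j$.

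Let $x\notin X^*(h)$, and let $j\ge0$ be the least index with $x\notin U_{j+2}(h)$. Then $x\in V_j$ and $h(x)>h^*+2^{-j-2}$, so $g(x)>h^*$. Since $g=h^*$ on $X^*(h)$, we obtain $X^*(g)=X^*(h)$. $\Box$

Theorem 5 decides the question for every reflexive Banach space continuously embedded in the Lipschitz functions, because its closed balls are compact in the uniform metric. This includes the native spaces of smooth kernels. Three other examples follow.

- The functions analytic in a neighborhood of $D$ form a $\sigma$-compact space by Montel's theorem. It contains all the test problems of [8] except Problem 14. It satisfies condition 1, and so does its sum with any finite-dimensional space of Lipschitz functions, such as splines of fixed degree with fixed knots.
- Smoothness is not needed. The periodic Lipschitz functions on $[0,2\pi]$ whose Fourier series involve only the frequencies $2^\nu$ satisfy condition 1. Indeed, a lacunary series that vanishes on a set of positive measure is zero [20, Ch. V].
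- The continuous functions on $[0,1]$ that are polynomial on each half violate condition 1. This space is not sufficiently rich, so it is not covered by [16].

The assumption of $\sigma$-compactness cannot be removed from Theorem 5. Local data may determine the function completely and still be of no use to an algorithm.

**Theorem 6.** *Let $E$ consist of the functions in $C^1[0,1]$ whose restriction to $[0,1)$ extends holomorphically to the open unit disc. Then $E$ satisfies condition 1 of Theorem 5 but not condition 3.*

**Proof.** Condition 1 follows from the identity theorem. Suppose that a method as in condition 3 exists. Starting with $h_0(x)=x$ and $k_0=0$, we construct real polynomials $h_\nu$ and increasing integers $k_\nu$ such that:

- $u=h_{\nu+1}-h_\nu$ vanishes at the first $k_\nu$ trials of the run on $h_\nu$;
- $|u|+|u'|\le2^{-\nu-2}$ on $Q=\{\zeta\in\mathbb C:|\zeta|\le\rho\}\cup[0,1]$, where $\rho=1-2^{-\nu-1}$;
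- trial number $k_{\nu+1}$ of the run on $h_{\nu+1}$ lies in $(1/2,1]$.

The limit $h$ then belongs to $E$ and has $h'\ge1/2$ on $[0,1]$, so $X^*(h)=\{0\}$. Its run shares its first $k_\nu$ trials with the run on $h_\nu$. It therefore enters $(1/2,1]$ infinitely often, a contradiction.

For the inductive step, take a nonzero real polynomial $p$ vanishing at the first $k_\nu$ trials. Fix $\rho<\rho'<x_0<1$ with $p(x_0)\ne0$. Let $c$ be one plus the oscillation of $h_\nu$ on $[0,1]$, and put

$$w(\zeta)=-\frac{c}{p(x_0)}\Big(\frac{\zeta}{x_0}\Big)^N.$$

As $N\to\infty$, both $w$ and $w'$ tend to zero uniformly for $|\zeta|\le\rho'$. For large $N$, all minimizers of $g=h_\nu+pw$ lie in $(1/2,1]$. Let $k_{\nu+1}$ be the first index after $k_\nu$ at which the run on $g$ is in this interval.

Fix a cutoff $\chi$ on $Q$, independent of $N$, that equals one on the disc, is smooth on $[0,1]$, and vanishes on $[\rho',1]$. Then $\chi w$ and its derivative are arbitrarily small on $Q$ for large $N$.

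The complement of $Q$ is connected. By Mergelyan's theorem [12, Theorem 20.5], every function continuous on $Q$ and holomorphic in its interior is a uniform limit of polynomials. Apply this to $(\chi w)'$, integrate from $0$, and take real parts of the coefficients. We obtain real polynomials $\tilde w$ approximating $\chi w$ together with its derivative. A small Lagrange correction makes $\tilde w=w$ at the trials numbered $k_\nu<k<k_{\nu+1}$, all of which lie in $[0,1/2]$.

Put $h_{\nu+1}=h_\nu+p\tilde w$. It agrees with $g$ at all trials before number $k_{\nu+1}$. For large $N$ and a close enough approximation it has the three required properties. $\Box$

## 4 Theoretical comparison

By Corollary 1, Bisection and Partition $2^n$ solve exactly the same classes. Two comparisons remain: local tuning against a global estimate, and deterministic search against randomized search that may occasionally fail.

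In this section $D=[0,1]$. To *insert a needle* on an interval $J$ means to replace the function on $J$ by one that keeps the end values, equals $-1$ at the midpoint, and is affine on each half of $J$.

A *method with a global estimate* subdivides a cell with the largest characteristic $R_i$ from (8), using one number $K_i=K(l)\ge0$ for all cells. This number and the ratio $\tau\in[3/8,5/8]$ may depend on the previous results in any way.

**Theorem 7.** *There is a solvable class on which every method with a global estimate fails, even with exact values.*

**Proof.** Divide each interval $[2^{-j},2^{-j+1}]$, $j\ge1$, into $j$ equal parts. Let $\mathcal F$ consist of $h(x)=x$ and the functions $g_J$ obtained from $h$ by inserting a needle on one part $J$.

The class is countable, so by Theorem 4 it suffices to find certificates. The $j$ midpoints in $[2^{-j},2^{-j+1}]$ belong to $U_{j-1}(h)$, and a large $s_{j-1}$ prevents the corresponding $g_J$ from following $h$. A large $s_0$ prevents every other member from following a given $g_J$, because all other members are nonnegative on $J$. Hence $\mathcal F$ is solvable.

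Suppose that a method with a global estimate has $Y'=\{0\}$ on $h$. The cell containing $1$ eventually has a fixed length $d$. Comparing its characteristic with $R_t$ gives $K(l)(d-d_t)\le2$. Since $d_t\to0$, there is $\bar K\ge1$ with $K(l)\le\bar K$ for all $l$.

If $a_t>0$, comparison with the cell containing $0$ gives $K(l)d_t-a_t-b_t\ge-a_t$. Thus $d_t\ge b_t/\bar K$, and this also holds when $a_t=0$. Every cell generated therefore has $d_i\ge3b_i/(8\bar K)$.

It follows that the number of distinct trial points in $[2^{-j},2^{-j+1}]$ is bounded independently of $j$. For large $j$, some part $J$ has no trial in its interior. The run on $g_J$ is the same as the run on $h$ and misses the minimizer. $\Box$

In the inductive inference of functions, any success probability above $1/2$ can be converted into certainty [11] (see also [7]). For the goal (3) this is false, so the requirement of probability one in Corollary 1 is sharp.

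**Theorem 8.** *There is a class that is not solvable, although for every $\varepsilon>0$ some randomized method satisfies (3) with probability at least $1-\varepsilon$ on each of its members.*

**Proof.** Let $S_j$ be the middle third of $[2^{-j-1},2^{-j}]$, $j\ge1$. Choose disjoint open intervals $I_{j,1},I_{j,2},\dots\subset S_j$, and define bumps

$$\varphi_{j,m}(x)=\tfrac12\operatorname{dist}(x,\mathbb R\setminus I_{j,m}),\qquad \varphi_{j,\infty}=0.$$

Choose also disjoint intervals $J_1,J_2,\dots\subset[1/2,1]$, and split the positive integers into infinite sets $T_1,T_2,\dots$. The class consists of two kinds of functions:

- $h_\alpha(x)=x+\sum_j\varphi_{j,\alpha_j}(x)$, where at most one $\alpha_j$ is infinite;
- $x+\sum_j\pm\varphi_{j,\alpha_j}(x)$ with a needle inserted on one $J_m$, where all $\alpha_j$ are finite and every $T_\nu$ contains an index with a minus sign.

The randomized method chooses $\nu$ uniformly among the first $\lceil1/\varepsilon\rceil$ positive integers. For each $j\in T_\nu$ in increasing order, it samples a dense sequence in $S_j$, with tolerances below $|S_j|$ and tending to zero, until $|z-y|>2\eta$. This happens if and only if $\alpha_j$ is finite, and the sign of $z-y$ is then the sign of the bump.

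If it meets a minus sign, the method tests the midpoints of the $J_m$ in turn, with tolerances $|J_m|/16$, until a result is negative. It stays at that midpoint forever. The method fails only if $T_\nu$ contains an index with $\alpha_j=\infty$, which has probability at most $\varepsilon$.

Suppose that the class is solvable. By Corollary 1 a deterministic method converges on it. Run this method with exact values. For fixed $y$, the value $h_\alpha(y)$ depends on at most one coordinate of $\alpha$. Hence the first $k$ trials of any run are determined by finitely many coordinates.

We fix the coordinates of $\alpha$ in stages. Before stage $\nu$, finitely many have been given finite values. Choose an unfixed $j\in T_\nu$, and consider all extensions with $\alpha_j=\infty$ and all other coordinates finite. They form a copy of the complete space $\mathbb N^{\mathbb N}$. This space is covered by the closed sets on which no trial after the $k$-th lies in $S_j$, $k=1,2,\dots$.

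By Baire's theorem, we can fix finitely many further coordinates so that one $k$ works for all remaining extensions. Fixing finitely many more, we make the first $k$ trials the same for all of them. Now give $\alpha_j$ a finite value such that $I_{j,\alpha_j}$ contains none of these trials. For every extension with finite coordinates the run is unchanged, and it never meets $I_{j,\alpha_j}$.

After all stages, set the remaining coordinates equal to $1$. The run on the resulting $h_\alpha$ misses a bump with index in $T_\nu$ for every $\nu$. It converges to $0$, so it also misses some $J_m$. Reverse the signs of the missed bumps and insert a needle on $J_m$. This gives a member of the class with the same run and a different minimizer, a contradiction. $\Box$
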